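\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\st}{\star}
\newcommand{\A}{\Rightarrow}
\newcommand{\ad}{\downarrow}
\newcommand{\I}[1]{[\![#1]\!]}
\newcommand{\El}{\mathrm{El}}
\newcommand{\Tot}{\mathrm{Tot}}
\newcommand{\SN}{\mathcal{SN}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\FV}{\mathrm{FV}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\thf}{\vdash_f^<}
\newcommand{\thl}{\vdash_l}
\newcommand{\G}{\Gamma}
\newcommand{\D}{\Delta}
\newcommand{\mi}{\mathit}
\newcommand{\sq}{\sqsubseteq}

\begin{document}

\title{Strong elimination of big inductive types in the\\
Calculus of Algebraic Constructions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the impredicative Calculus of Inductive Constructions, and in
Blanqui's Calculus of Algebraic Constructions (CAC), a predicate may
not be defined by recursion on a big inductive type, one whose
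constructors take predicates other than its parameters. We show that
this restriction can be lifted when these predicates occur rigidly in
the indices of the constructors. More generally, we prove strong
normalization with rigidity in place of the smallness and safeness
conditions on predicate-level rules. The theorem applies to confluent
CACs with fixed arities, positive non-nested inductive types, and
higher-order rules following a version of the General Schema. For
constructors whose indices are patterns of a simple form, rigidity is
also necessary: without it, strong elimination and one small record
type give a non-normalizing open term.
\end{abstract}

\section{Introduction}

Inductive types have been added to the Calculus of Constructions (CC)
in two ways. The Calculus of Inductive Constructions (CIC)
\cite{cp88,werner} provides recursors, called {\em weak} if they
define objects and {\em strong} if they define predicates. The
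Calculus of Algebraic Constructions (CAC) \cite{lics,thesis,mscs}
allows definitions by rewrite rules, of which recursors are a special
case. In both, the sort $\st$ is impredicative, so a constructor may
take a predicate as argument. If this argument is not a parameter, the
type is {\em big} and its strong recursor is dangerous. With $C:\st$
and $c:\st\A C$, it makes $\st$ a retract of $C$, and Girard's paradox
follows \cite{coquand86}. For this reason CIC gives no strong recursor
to big types.

The main theorem of Blanqui's paper \cite{tlca} establishes strong
normalization for CACs with weak recursors on big types. Strong
recursors must still meet the two conditions of \cite{thesis}. Their
rules must be {\em small}: each predicate variable of the right-hand
side is an argument of the left-hand side. They must also be {\em
safe}: the predicate arguments of the left-hand side are distinct
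variables. The journal version \cite{fi} keeps both conditions.

Here are two types whose strong recursors are thereby excluded. The
first is the opening example of \cite{tlca}, finite sets of numbers:
\[
\begin{array}{r@{\;:\;}l}
\mi{fin} & (\mi{nat}\A\st)\A\st\\
\mi{femp} & \mi{fin}([y:\mi{nat}]\bot)\\
\mi{fadd} & (x:\mi{nat})(p:\mi{nat}\A\st)\,\mi{fin}(p)\A
  \mi{fin}([y:\mi{nat}]\,y=x\vee p\,y)
\end{array}
\]
The rule
$\mi{rec}(u,v,p',\mi{fadd}(x,p,h))\to v\,x\,p\,h\,\mi{rec}(u,v,p,h)$
is not small, since it extracts $p$ from an object. The second is a
type $\mi{rep}:\st\A\st$ of representations of types, with
$\mi{rnat}:\mi{rep}(\mi{nat})$ and
\[
\mi{rpi}:(A:\st)(B:A\A\st)\,\mi{rep}(A)\A((x:A)\mi{rep}(B\,x))\A
\mi{rep}((x:A)B\,x).
\]
In both examples the predicate arguments can be read off the index of
the constructor, by descending through products and type
constructors. We call such arguments {\em rigid}, and prove the
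following.

\begin{itemize}
\item In a confluent CAC with positive inductive types, whose
higher-order rules follow our version of the General Schema, smallness
and safeness can be replaced by rigidity
(Theorem~\ref{thm-sn}). Predicate-level higher-order rules must match
on constant symbols and must not overlap.
\item CC with strictly positive families, all their weak recursors, and
the strong recursors of the rigid ones is strongly normalizing and
consistent (Theorem~\ref{thm-cic}). This covers $\mi{fin}$ and
$\mi{rep}$.
\item For constructors whose indices are {\em plain} patterns, strong
elimination preserves normalization of all such systems if and only if
the constructors are rigid (Theorem~\ref{thm-sharp}).
\end{itemize}

Theorem~\ref{thm-sn} keeps first-order rewriting, non-free
constructors and object-level matching on defined symbols, but it does
not contain the theorem of \cite{tlca} word for word. Our symbols have
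fixed arities, as in \cite{lics}. All arguments of a constructor must
be positive, without nesting through another type. The substitution
used to type a rule must be justified by equations between
indices. Every rule is first-order or follows the schema. Finally,
admissibility of recursors in \cite{tlca} refers to the model of that
paper; Remark~\ref{rem} gives its counterpart in ours.

A reducibility candidate does not remember how a type was built, so it
cannot give back $p$ from the index of $\mi{fadd}$. We interpret a
type by a tree of candidates instead. The tree records only one
instance of the body of an impredicative product, which avoids any
cardinality problem.

Several ingredients are borrowed. Candidates are due to Tait and
Girard \cite{glt}, the fixpoint interpretation of inductive types to
Mendler \cite{mendler}, and the computability closure to the work on
CAC \cite{mscs}. Solving index equations in patterns goes back to
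Coquand \cite{coquand92}. Partial interpretations that are proved
total afterwards appear in \cite{cs07,bgh}. Attaching intensional data
to types is an idea of \cite{bpt}, and of the two-stage model of
\cite{gadt}, which treats injective type constructors in a language
with recursive types and no strong elimination. Arguments determined
by indices are the forced arguments of \cite{bmm}, used there for
compilation. Monnier and Bos \cite{mb} suggest relaxing restrictions
on impredicativity for erasable arguments, whereas our recursors
compute with theirs. We know of no earlier normalization proof for
strong elimination of types such as $\mi{fin}$ or $\mi{rep}$ in an
impredicative sort.

\section{The Calculus of Algebraic Constructions (CAC)}

We follow the presentation of \cite{lics}, where a partial application
of a symbol is written as an abstraction. Terms are
\[
t ::= s \mid x \mid f(\vec t) \mid [x:t]t \mid t\,t \mid (x:t)t
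\qquad (s\in\{\st,\Box\}).
\]
Variables and symbols have a sort, $\st$ for objects and $\Box$ for
predicates. A symbol $f$ has a closed type
$\tau_f=(\vec x:\vec T)U$, where $|\vec x|$ is its arity. We put
$\G_f=\vec x:\vec T$ and call $U$ the {\em output type} of $f$. A rule
$f(\vec l)\to r$ has $\vec l$ built from variables and symbols, and
$\FV(r)\subseteq\FV(\vec l)$. A symbol heading no rule is {\em
constant}. The relation $\to$ is generated by $\beta$ and the rules,
and $\SN$ is its set of strongly normalizing terms. {\bf Confluence of
$\to$ is a standing hypothesis.} Joinability $\ad$ is thus an
equivalence. We write $\bar t$ for the class of $t$ and $t^*$ for its
normal form, if it has one.

Let $\gamma:\D\leadsto\G$ mean that $\G\vdash x\gamma:x\D\gamma$ for
all $x\in\dom(\D)$, where $x\D$ is the type of $x$ in $\D$. Typing is
that of CC with the rules
\[
\mbox{(symb)}\;
\frac{\G\mbox{ valid}\quad\gamma:\G_f\leadsto\G}
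     {\G\vdash f(\vec x\gamma):U\gamma}
\qquad
\mbox{(conv)}\;
\frac{\G\vdash t:T\quad\G\vdash T:s\quad\G\vdash T':s'\quad T\ad T'}
     {\G\vdash t:T'}
\]
The second premise of (conv) is redundant when reduction preserves
typing. Symbols carry a total quasi-ordering $\ge$ with well-founded
strict part and equivalence $\simeq$. The relation $\thf$ restricts
(symb) to symbols $<f$, and we require that $\thf\tau_f:s$, where $s$
is the sort of $f$.

Substitution, inversion, type correctness, uniqueness of types up to
$\ad$, conversion of environments and subject reduction for $\beta$
hold as usual, for $\vdash$ and for each $\thf$
\cite{barendregt,mscs}. Given subject reduction (Lemma~\ref{lem-sr}),
typable terms fall into three classes that are stable under reduction
and typed substitution: {\em kinds} $(\vec y:\vec U)\st$, {\em
predicates} and {\em objects}. A {\em type} is a predicate of kind
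$\st$. A kind $(\vec y:\vec U)\st$ is {\em flat} if the $\vec y$ are
object variables. An occurrence in a term is {\em exposed} if it lies
neither inside an object nor in the annotation of an abstraction.

\begin{definition}[Inductive structure]\label{def-ind}
Each class of $\simeq$ is of one of three forms.
\begin{itemize}
\item An {\em inductive} class consists of constant symbols with
output type $\st$, called {\em inductive types}. Each such $C$ has a
chosen set of {\em constructors}, constant or not, with types
$(\vec y:\vec U)C(\vec v)$. The predicate symbols in $\vec U,\vec v$
are $\le C$, no symbol $\simeq C$ occurs in $\vec v$, and each $U_j$
is {\em positive}, that is, generated by $P$ in
\[
P::=B\mid D(\vec w)\mid(x:N)P\qquad\quad N::=B\mid(x:P)N,
\]
where $D\simeq C$ and $B,\vec w$ contain no symbol $\simeq C$. The
class is {\em primitive} if its members have arity $0$ and all the
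$U_j$ are members of it or of smaller primitive classes.
\item In a {\em first-order} class, the output type of each $f$ is
$\st$ or a primitive type, the rules of $f$ preserve typing, and
$f(\vec t)\in\SN$ whenever $\vec t\in\SN$. If the output type is
$\st$, each right-hand side is a primitive type or is headed by a
first-order symbol.
\item In a {\em higher-order} class, each $f$ has a {\em status}: a
list of finite multisets of argument positions, whose types in $\G_f$
have the form $C(\vec w)$ with $C$ inductive. The lists have the same
length throughout the class.
\end{itemize}
\end{definition}

The hypothesis on first-order symbols is the property that \cite{mscs}
derives for terminating non-duplicating first-order systems.

\section{Rigid rules}

For a predicate $w$ and distinct fresh variables $\vec y$, let
$w\cdot\vec y$ be $w\,\vec y$ with the leading abstractions of $w$
contracted against these variables.

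\begin{definition}[Rigid variables]
Let $\D\vdash v:(\vec\alpha:\vec A)\st$. A {\em branch} of $v$ is a
sequence $t_0,\dots,t_n$ with $t_0=v\cdot\vec\alpha$, whose steps go
\begin{itemize}
\item[] {\rm(dom)} from $(x:A)B$ to $A$, or
\item[] {\rm(cod)} from $(x:A)B$ to $B$, binding $x:A$, or
\item[] {\rm(arg)} from $C(\vec u)$, with $C$ inductive, to
$u_i\cdot\vec\beta$, binding $\vec\beta:\vec B$, where
$(\vec\beta:\vec B)\st$ is the kind that {\rm(symb)} expects for $u_i$.
\end{itemize}
A predicate variable $p$ of $\D$ is {\em rigid in $v$} if some branch
ends with $p\,\vec y$, where the $\vec y$ are pairwise distinct and
each is either among $\vec\alpha$ or an object variable bound by the
branch.
\end{definition}

Thus $A$ and $B$ are rigid in $(x:A)B\,x$. The variable $p$ is rigid
in $[y:\mi{nat}]\,y=x\vee p\,y$, whether $\vee$ is an inductive type or
abbreviates its impredicative encoding. But $F$ is not rigid in
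$(X:\st)F\,X$.

\begin{definition}[Decomposition]
A {\em decomposition} of $l=f(\vec l)$ consists of an environment $\D$,
a substitution $\kappa$ and a set of equations. Initially
$\D=\G_f=\vec x:\vec T$, $\vec x\kappa=\vec l$, and there is no
equation. One may then {\em split} variables of $\D$, each at most
once. To split $x$, we need $x\kappa=c(\vec m)$ for a constructor
$c\le f$ of type $(\vec y:\vec U)C(\vec v)$. Moreover $x\D$ must be
some $C(\vec w)$, or be a variable for which $x\D\approx C(\vec w)$ is
deducible. Splitting adds a fresh copy of $\vec y:\vec U$ to $\D$, puts
$\vec y\kappa=\vec m$, and adds the equations $x\approx c(\vec y)$ and
$\vec w\approx\vec v$. The $\vec y$ are the {\em children} of $x$.

The {\em deducible} equations are obtained from these by symmetry,
transitivity and two further rules:
\begin{itemize}
\item $x\approx x'$ if $x,x'$ are object variables with
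$x\kappa=x'\kappa$;
\item if $g(\vec u)\approx g(\vec u')$ with $g$ constant, then
$u_i\approx u_i'$, provided that $u_i$ is an object, or that $g$ is
inductive and its $i$-th argument has a flat kind.
\end{itemize}
\end{definition}

The environment $\D$ is valid for $\thf$. The two sides of a deducible
equation are both objects, or both predicates typable in $\D$ for
$\thf$.

\begin{definition}[General Schema]\label{def-gs}
A rule $l\to r$ for a symbol $f$ of output type $U$ {\em follows the
schema} if it comes with a decomposition of $l$, a valid environment
$\G$, a substitution $\rho:\D\leadsto\G$ and a term $r_0$ such that:
\begin{itemize}
\item $\dom(\G)\subseteq\dom(\D)$, with $x\rho=x$ and $x\G=x\D\rho$ for
$x\in\dom(\G)$;
\item the other variables of $\D$ can be enumerated so that each $x$
has a deducible equation $x\approx u$, where $x\rho=u\rho$ and the
variables of $u$ are in $\G$ or come before $x$;
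\item $r=r_0\kappa$ and $\G\thl r_0:U\rho$.
\end{itemize}
The relation $\thl$ concerns only environments $\G,\G'$. Its axioms
are $\G\thl\st:\Box$, $\G\thl x:x\G$, and all judgments
$\G,\G'\thf t:T$. Its rules are those of CAC, except that {\rm(symb)}
yields $g(\vec u)$ only if $g<f$, or if $g\simeq f$ and the call is
smaller than $l$ in the following sense.

Let $x_i$ be a variable of $\G_f$ with a type headed by $C$, and let
$y\D=(\vec\alpha:\vec A)D(\vec w)$. Suppose that $u_k=m\,\vec e$, where
$\FV(m)\subseteq\dom(\G)$, $m\kappa=y\kappa$, and $\vec e$ is typed by
$\vec\alpha:\vec A\rho$ for $\thl$. Suppose also that {\rm(symb)}
expects the type $D(\vec w)\rho\{\vec\alpha\mapsto\vec e\}$ for
$u_k$. Then $u_k$ is {\em level with} $x_i$ if $y=x_i$. It is {\em
below} $x_i$ if $y$ is a proper descendant of $x_i$, $D\simeq C$, no
symbol $\simeq C$ occurs in $\vec A$, and all intermediate variables
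have types $D'(\vec w')$ with $D'\simeq C$. The call is {\em smaller}
if the status of $g$ is below that of $f$ in the lexicographic
extension of the multiset extension of these relations.
\end{definition}

\begin{definition}[Admissible systems]\label{def-adm}
In a decomposition, the predicate variables of $\G_f$ are {\em
recoverable}. If $z$ is recoverable, $z\approx v$ is deducible and $p$
is rigid in $v$, then $p$ is recoverable. A rule is {\em rigid} if
every predicate variable with an exposed free occurrence in $r_0$ is
recoverable.

A confluent CAC with an inductive structure is {\em admissible} if all
rules of higher-order symbols follow the schema and, for each
higher-order predicate symbol:
\begin{itemize}
\item its rules are rigid;
\item the arguments of their left-hand sides contain only constant
symbols and variables;
\item two distinct rules have different symbols at some common position
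of their left-hand sides.
\end{itemize}
\end{definition}

Smallness corresponds to recovering only the variables of $\G_f$. In
the rule for $\mi{fadd}$, splitting gives
$p'\approx[y:\mi{nat}]\,y=x\vee p\,y$, so $p$ is recoverable. Up to
Theorem~\ref{thm-sn}, we fix an admissible system.

\begin{lemma}[Subject reduction]\label{lem-sr}
Let $l\to r$ follow the schema, $\Theta\vdash l\sigma:T$ and
$\gamma=\kappa\sigma$. Then $\gamma:\D\leadsto\Theta$,
$\gamma:\G\leadsto\Theta$, $u\gamma\ad u'\gamma$ for each deducible
$u\approx u'$, and $\Theta\vdash r\sigma:T$. Hence $\to$ preserves
typing.
\end{lemma}

\begin{proof}
Follow the splittings. Inversion types the children of each split
variable, and uniqueness of types gives
$C(\vec w\gamma)\ad C(\vec v\gamma)$. By confluence, constant symbols
are injective for $\ad$. This yields the first and third claims. Along
the enumeration we then get
$x\gamma\ad u\gamma\ad u\rho\gamma=x\rho\gamma$. So
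$x\D\gamma\ad x\G\gamma$ for $x\in\dom(\G)$, and
$\gamma:\G\leadsto\Theta$ by induction on $\G$. Finally
$r\sigma=r_0\gamma$ has type $U\rho\gamma\ad U\gamma\ad T$.\qed
\end{proof}

\section{Trees of reducibility candidates}

A term is {\em neutral} if it is neither an abstraction nor of the form
$c(\vec t)$ with $c$ a constructor. A {\em candidate} is a set
$R\subseteq\SN$ that is closed under reduction and contains each
neutral term whose one-step reducts are all in $R$. It contains the
variables. It also contains $([x:A]b)\,u$ whenever $A,u\in\SN$ and
$b\{x\mapsto u\}\in R$.

\begin{definition}[Trees]
A {\em direction} is a pair $(i,\vec e)$ of a natural number and a
finite list of $\ad$-classes. A {\em path} is a finite list of
directions. A {\em label} is a pair $(R,L)$ of a candidate and a set of
directions. A {\em tree} $S$ is a partial function from paths to
labels, and trees are ordered by extension $\sq$. We write $S/\vec d$
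for the subtree at $\vec d$, and $|S|$ for the candidate at the root.

The empty path is {\em live}. If $\vec d$ is live with label $(R,L)$
and $d\in L$, then $\vec d d$ is live. The tree $S$ is {\em total} if
it is defined on all its live paths, and $S^\circ$ is then its
restriction to them. The tree $\top$ has only a root, labelled
$(\SN,\emptyset)$.
\end{definition}

An extension of a total tree $S$ is total and has the same live paths,
so $S^\circ$ is the least total tree below $S$. If $\vec d$ is live
then $S^\circ/\vec d=(S/\vec d)^\circ$.

We now associate a poset $\cD_T$ with each type, kind or sort $T$. An
{\em argument} for $T$ is a pair $(t,S)$ of an arbitrary {\em term} $t$
and a {\em value} $S\in\cD_T$. We put $(t,S)\sq(t',S')$ if $t\ad t'$
and $S\sq S'$. For a type $T$, let $\cD_T=\{\bullet\}$. Let $\cD_s$ be
the set of trees. For a kind $(x:A)K$, let $\cD_{(x:A)K}$ be the set of
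monotone functions from arguments for $A$ to $\cD_K$, ordered
pointwise.

These posets are chain-complete, with a least element. They are
unchanged by typed conversion and substitution. In each of them, $\top$
denotes $\bullet$, the tree $\top$, or the constant function with value
$\top$. We agree that $\bullet(a)=\bullet$.

A {\em valuation} $\eta$ for $\G$ gives each variable $x$ an argument
$(x\theta,x\xi)$ for $x\G$. We identify it with a tuple of arguments,
and order valuations pointwise.

\begin{definition}[Interpretation schema]
For each predicate symbol $F$ of output type $U$, let $I_F$ be a
monotone function from valuations for $\G_F$ to $\cD_U$. We define
$\I{t}_\eta$ by induction on the typable term or sort $t$, writing
$t\eta$ for $(t\theta,\I{t}_\eta)$.
\begin{itemize}
\item $\I{t}_\eta=\bullet$ if $t$ is an object. Otherwise:
\item $\I{s}_\eta=\top$,\quad $\I{x}_\eta=x\xi$,\quad
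$\I{F(\vec t)}_\eta=I_F(\vec t\eta)$;
\item $\I{t\,u}_\eta=\I{t}_\eta(u\eta)$,\quad
$\I{[x:A]b}_\eta(a)=\I{b}_{\eta,x\mapsto a}$;
\item $\I{(x:A)B}_\eta$ has the subtree $\I{A}_\eta$ at
$(0,\varepsilon)$ and the subtree $\I{B}_{\eta,x\mapsto(u,\top)}$ at
$(1,\bar u)$, for every term $u$. Its other immediate subtrees are
empty. Its root is defined iff $\I{A}_\eta$ is total and
$\I{B}_{\eta,x\mapsto a}$ is total for all $a\in\El_\eta(A)$. The label
is then $(R,L)$, with
\begin{align*}
R&=\{t\mid\forall(u,S)\in\El_\eta(A),\;
   t\,u\in|\I{B}_{\eta,x\mapsto(u,S)}|\},\\
L&=\{(0,\varepsilon)\}\cup\{(1,\bar u)\mid u\in|\I{A}_\eta|\}.
\end{align*}
\end{itemize}
Here $\El_\eta(A)=|\I{A}_\eta|\times\Tot_\eta(A)$ if $\I{A}_\eta$ is
total, and $\El_\eta(A)=\emptyset$ otherwise. The set $\Tot_\eta(A)$ is
$\{\bullet\}$ for a type and the set of total trees for a sort. For a
product kind,
\[
\Tot_\eta((x:A)K)=\{S\mid\forall a\in\El_\eta(A),\;
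S(a)\in\Tot_{\eta,x\mapsto a}(K)\}.
\]
\end{definition}

A valuation is {\em valid} for $\G$ if $\eta(x)\in\El_\eta(x\G)$ for
all $x$. An argument {\em fits} $A$, and a valuation fits $\G$, if it
becomes a member of $\El_\eta(A)$, respectively valid, when its terms
are replaced by convertible ones. For $\gamma:\D\leadsto\G$, the
valuation $\gamma\eta$ sends $x$ to $(x\gamma)\eta$.

\begin{lemma}\label{lem-basic}
\begin{enumerate}
\item[(a)] If $t$ has type $T$ then $\I{t}_\eta\in\cD_T$. It is
monotone in $\eta$ and $I$, and depends on $\xi$ only at the variables
exposed in $t$. If $\I{A}_\eta$ is total, then $\El_\eta(A)$ does not
change when $\eta$ and $I$ increase.
\item[(b)] If $\I{A}_\eta$ is total, then $\Tot_\eta(A)$ is upward
closed and contains $\top$. Each $S$ in it has a least element
$S^\circ$ of $\Tot_\eta(A)$ below it, and $S\sq S'$ implies
$S^\circ=S'^\circ$.
\item[(c)] $\I{t\gamma}_\eta=\I{t}_{\gamma\eta}$ and
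$\El_\eta(A\gamma)=\El_{\gamma\eta}(A)$.
\item[(d)] $\I{(x:A)B}_\eta$ is total iff its root is defined. In that
case $(t,S)\in\El_\eta((x:A)B)$ iff
$(t\,u,S(a))\in\El_{\eta,x\mapsto a}(B)$ for all
$a=(u,S')\in\El_\eta(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By simultaneous induction on terms. Only products need comment.
Suppose that the root of $\I{(x:A)B}_\eta$ is defined. Increasing
$\eta$ or $I$ changes neither $\El_\eta(A)$ nor
$\El_{\eta,x\mapsto a}(B)$ for $a\in\El_\eta(A)$. So it changes neither
the label nor $\Tot$. The set $R$ is a candidate by the usual argument:
$\El_\eta(A)$ contains $(x,\top)$ and is closed under reduction of
terms, which does not affect $\I{B}$. The subtrees in the directions of
$L$ are total, because $\top\in\Tot_\eta(A)$. The rest of (d) restates
the definitions.

For (b) at a product kind, let $S^\circ(a)$ be $S(a)^\circ$ if $a$ fits
$A$, and the least element otherwise. This function is monotone, since
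the arguments that fit $A$ form an upward closed set. By induction it
is the least element of $\Tot$ below $S$. The last claim of (b) follows
from leastness.\qed
\end{proof}

If $\vec a=(\vec t,\vec S)$ fits $\G$, its {\em key} $\key(\vec a)$ is
the list of the pairs $(\bar t_i,S_i^\circ)$. By Lemma~\ref{lem-basic},
every tuple above $\vec a$ fits $\G$ and has the same key.

\section{Interpretation of predicate symbols}

We define $I$ one class at a time, by induction on the precedence. For
a first-order predicate symbol, $I_F$ is constantly $\top$.

\subsubsection*{Inductive types.}
Let $J$ range over the families of sets of terms $J_C(k)$, where $C$ is
in the class and $k$ is the key of a tuple that fits $\G_C$. For $U$
generated by $P$ or $N$ in Definition~\ref{def-ind}, we define a set of
arguments $E^J_\eta(U)$.
\begin{itemize}
\item If $U$ contains no symbol of the class, it is $\El_\eta(U)$.
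\item If $U=D(\vec w)$, it is $J_D(\key(\vec w\eta))\times\{\bullet\}$
when $\vec w\eta$ fits $\G_D$, and empty otherwise.
\item For any other product, it is given by the condition of
Lemma~\ref{lem-basic}(d), with $E^J$ in place of $\El$.
\end{itemize}
For inclusion, $E^J_\eta(U)$ is monotone in $J$ on $P$ and antitone on
$N$.

\begin{definition}[Interpretation of inductive types]
Let $\varphi(J)_C(k)$ be the set of $t\in\SN$ with the following
property. Whenever $t\to^*c(\vec u)$ for a constructor
$c:(\vec y:\vec U)C(\vec v)$, there is a valuation $\eta$ for $\G_c$,
called a {\em witness}, such that $\vec y\theta=\vec u$,
$\eta(y_j)\in E^J_\eta(U_j)$ for all $j$, and $\vec v\eta$ fits $\G_C$
with key $k$. Put $J^\mu=\varphi(J^{<\mu})$, where
$J^{<\mu}=\bigcup_{\mu'<\mu}J^{\mu'}$. Let $J^\infty$ be the limit, the
least fixpoint of the monotone map $\varphi$. The {\em rank} of $t$ in
$J^\infty_C(k)$ is the least $\mu$ with $t\in J^\mu_C(k)$.

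Let $\vec a=(\vec t,\vec S)$. If the $i$-th variable of $\G_C$ has kind
$(\vec\beta:\vec B)\st$ and $n=|\vec\beta|$, the tree $I_C(\vec a)$ has
the subtree $S_i(e_1,\top)\cdots(e_n,\top)$ at
$(i,\bar e_1\ldots\bar e_n)$. Its other immediate subtrees are
empty. Its root is defined iff $\vec a$ fits $\G_C$. The label is then
$(J^\infty_C(\key(\vec a)),L)$, where $L$ consists of those directions
for which $(e_1,\top),\dots,(e_n,\top)$ fits $\vec\beta:\vec B$ under
$\vec a$.
\end{definition}

\begin{lemma}\label{lem-ind}
(a) Each $J^\mu_C(k)$ is a candidate. The function $I_C$ is monotone,
and $I_C(\vec a)$ is total iff $\vec a$ fits $\G_C$.
(b) If $\I{U}_\eta$ is total then $E^{J^\infty}_\eta(U)=\El_\eta(U)$.
(c) If $C$ is primitive then $I_C=\top$.
\end{lemma}

\begin{proof}
(a) The condition on $t$ passes to reducts, and a neutral term needs at
least one step to reach some $c(\vec u)$. The rest follows from
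Lemma~\ref{lem-basic}(a,b).
(b) By induction on $U$, using Lemma~\ref{lem-basic}(d).
(c) We show that every $t\in\SN$ is in $J^\infty_C$, by induction on
the class and then on $t$, ordered by reduction and subterm. If
$t\to^*c(\vec u)$, the induction hypotheses show that
$(\vec u,\vec\bullet)$ is a witness.\qed
\end{proof}

\subsubsection*{Defined predicates.}
Consider a branch $t_0,\dots,t_n$ of $v$. Let $\nu$ give arguments to
$\vec\alpha$ and to the variables bound by the branch, the latter with
value $\top$. It determines a path $\vec d_\nu$. A (dom) step
contributes $(0,\varepsilon)$. A (cod) or (arg) step contributes
$(1,\vec e)$ or $(i,\vec e)$, where $\vec e$ lists the classes of the
terms that $\nu$ gives to the variables it binds. Since
$\I{w\cdot\vec y}_{\eta,\nu}=\I{w}_\eta(\nu\vec y)$, induction on the
branch gives, for {\em every} valuation $\eta$,
\begin{equation}\label{eq-branch}
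\I{v}_\eta(\nu\vec\alpha)/\vec d_\nu=\I{t_n}_{\eta,\nu}.
\end{equation}

Suppose now that $t_n=p\,\vec y$ shows $p$ to be rigid. Given arguments
$\vec b$ for $p$, let $\nu$ send $\vec y$ to $\vec b$ and the other
variables to $(x_0,\top)$, for a fixed variable $x_0$. The {\em
projection} along the branch is the monotone map $\pi$ defined by
\[
\pi(S)(\vec b)=S(\nu\vec\alpha)/\vec d_\nu .
\]
For each recoverable variable $p$ of a rule, fix one derivation of its
recoverability. If $p$ is the $i$-th variable of $\G_F$, let
$\pi_p(\vec a)$ be the value of $a_i$. If $p$ is obtained from
$z\approx v$, let $\pi_p(\vec a)=\pi(\pi_z(\vec a))$.

\begin{definition}[Interpretation of higher-order predicates]
\label{def-def}
On a higher-order class, $I$ is the least solution of the following
equations. If the terms of $\vec a$ are convertible to $\vec l\sigma$
for a rule $F(\vec l)\to r_0\kappa$, then
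$I_F(\vec a)=\I{r_0}_{\eta'}$. Here $\eta'$ gives $x$ the term
$x\kappa\sigma$, with the value $\pi_x(\vec a)$ if $x$ is recoverable
and $\top$ otherwise. If there is no such rule, $I_F(\vec a)=\top$.
\end{definition}

By confluence and Definition~\ref{def-adm}, the rule is unique, and
$\sigma$ is unique up to $\ad$. The symbols of $r_0$ are $\le F$. The
equations thus define a monotone operator on a chain-complete poset,
and it has a least fixpoint.

The interpretation of a redex takes $p$ from the index, whereas the
rule takes it from the constructor. The two agree only because of
typing, and typing involves further conversions. To avoid a circle, we
prove invariance for strongly normalizing terms only, reducing
innermost redexes first.

\begin{lemma}[Conversion]\label{lem-conv}
Let $t\in\SN$ be typable in $\Theta$, and let $\eta$ be any valuation
for $\Theta$. Then $\I{t}_\eta=\I{t^*}_\eta$. If $t$ is a type or a
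kind, then $\El_\eta(t)=\El_\eta(t^*)$.
\end{lemma}

\begin{proof}
By induction on $t$, ordered by reduction and subterm. Objects are
trivial. By the induction hypothesis, normalizing the immediate
subterms of $t$ changes neither $\I{t}_\eta$ nor $\El_\eta(t)$. So we
may assume that $t$ is a redex with normal immediate subterms, and it
suffices to compare it with its contractum. For $\beta$, use
Lemma~\ref{lem-basic}(c). For a first-order rule, both sides denote
$\top$, by Lemma~\ref{lem-ind}(c).

Let $t=F(\vec l\sigma)$ with $F$ higher-order. Put
$\gamma=\kappa\sigma$ and $\vec a=(\vec l\sigma)\eta$. Each $x\gamma$ is
a subterm of $\vec l\sigma$, hence is normal. We claim that
$\pi_p(\vec a)=\I{p\gamma}_\eta$ for all recoverable $p$. This is clear
for the variables of $\G_F$. Suppose that it holds for $z$, that
$z\approx v$ is deducible, and that $t_0,\dots,t_n=p\,\vec y$ is the
chosen branch of $v$.

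By Lemma~\ref{lem-sr}, $z\gamma$ is the normal form of $v\gamma$. Normal
forms of products and of terms $C(\vec u)$ are computed
componentwise. Also, if $w$ is normal and $\vec\beta$ are distinct
fresh variables, then $w\cdot\vec\beta$ is normal, because symbols have
fixed arities. Hence $(t_0\gamma)^*,\dots,(t_n\gamma)^*$ exist and form
a branch of $z\gamma$ with the same steps, ending with
$(p\gamma)\cdot\vec y$. Applying (\ref{eq-branch}) to this branch,
\[
\pi_p(\vec a)(\vec b)=\pi(\I{z\gamma}_\eta)(\vec b)
=\I{(p\gamma)\cdot\vec y}_{\eta,\nu}=\I{p\gamma}_\eta(\vec b),
\]
which proves the claim. As the rule is rigid,
Lemma~\ref{lem-basic}(a,c) gives
$\I{t}_\eta=\I{r_0}_{\gamma\eta}=\I{r_0\gamma}_\eta$.\qed
\end{proof}

A symbol $f:(\vec x:\vec T)U$ is {\em computable at} a tuple $\vec a$
valid for $\G_f$ if $f(\vec x)\vec a\in\El_{\vec a}(U)$. It is {\em
computable} if this holds for all such tuples.

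\begin{lemma}[Soundness]\label{lem-sound}
Let $\G\vdash t:T$ be derived using only computable symbols. Then
$t\eta\in\El_\eta(T)$ for all valid $\eta$, and $t\in\SN$.
\end{lemma}

\begin{proof}
We prove the first claim by induction on the derivation. The axiom and
the rules for variables and weakening are immediate. For (symb), the
induction hypothesis says that $\gamma\eta$ is valid for $\G_f$, and we
conclude by computability and Lemma~\ref{lem-basic}(c). For
applications, use Lemma~\ref{lem-basic}(c,d).

For a product $(x:A)B$, the induction hypothesis says that the root of
its tree is defined and that $A\theta\in\SN$. Taking $a=(x,\top)$ gives
$B\theta\in\SN$. For an abstraction $[x:A]b$, the premise on its type
gives totality and $A\theta\in\SN$. We conclude by
Lemma~\ref{lem-basic}(d) and closure of candidates under
$\beta$-expansion. For (conv), the induction hypothesis gives
$T\theta,T'\theta\in\SN$. So $T$ and $T'$ are in $\SN$ and have the same
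normal form, and Lemma~\ref{lem-conv} applies.

By induction on $\G$, the valuation $x\mapsto(x,\top)$ is now valid,
whence $t\in\SN$.\qed
\end{proof}

\section{Strong normalization}

Let $g$ be higher-order and $\vec a$ be valid for $\G_g$. If position
$i$ has type $C(\vec w)$, its {\em rank} is that of the term of $a_i$
in $J^\infty_C(\key(\vec w\vec a))$. The {\em measure} of $(g,\vec a)$
is the status of $g$ with positions replaced by their ranks. Measures
are well-ordered by the lexicographic and multiset extensions. Reducing
the terms of $\vec a$ preserves validity and does not increase the
measure.

In the next three lemmas, $f$ is higher-order with output type $U$, and
{\em all symbols $<f$ are computable}. We also fix a rule
$f(\vec l)\to r$, with the data of Definition~\ref{def-gs}, and a valid
tuple $\vec a$ whose terms are $\vec l\sigma$.

Lemma~\ref{lem-sound} now applies to $\thf$. Let $\eta$ be valid for an
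environment that is valid for $\thf$. If $u$ has type $T$ for $\thf$,
then $\I{u}_\eta\in\Tot_\eta(T)$. By Lemma~\ref{lem-conv} this set does
not depend on the choice of $T$, so $\I{u}_\eta^\circ$ is well
defined. Let $\eta^\circ$ replace each value $S$ of $\eta$ by
$S^\circ$. It is valid, by induction on the environment: the type of
the next variable is total under $\eta^\circ$ by Lemma~\ref{lem-sound},
so it has the same $\El$ as under $\eta$. For the same reason, passing
to $\eta^\circ$ changes no $\El_\eta(A)$ and no $\I{u}_\eta^\circ$, for
$A$ and $u$ typable by $\thf$.

We say that $\eta$ {\em solves} $u\approx u'$ if $u\theta\ad u'\theta$
and, when these are predicates, $\I{u}_\eta^\circ=\I{u'}_\eta^\circ$.

\begin{lemma}[Matching]\label{lem-match}
There is a valuation $\eta=\eta^\circ$, valid for $\D$, with
$\theta=\kappa\sigma$ and extending $\vec a^\circ$, such that:
\begin{enumerate}
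\item[(a)] $\eta$ solves all deducible equations;
\item[(b)] $\eta\sq\rho\eta$, $\eta$ is valid for $\G$, and
$\El_\eta(U\rho)=\El_{\vec a}(U)$;
\item[(c)] let $y:(\vec\alpha:\vec A)D(\vec w)$ descend from $x_i$ as in
the definition of ``below'', and let $\vec b$, with terms $\vec e$, be
valid for $\vec\alpha:\vec A$ under $\eta$. Then $(y\theta)\,\vec e$
lies in $J^\infty_D(\key(\vec w(\eta,\vec b)))$, with a rank smaller
than that of position $i$ in $\vec a$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first check that the deduction rules preserve being solved. On terms
this follows from confluence. On values, only injectivity at a flat
kind needs an argument. In that case the arguments of $u_i$ all have
value $\bullet$, and $\I{u_i}^\circ_\eta$ is least outside the tuples
that fit. So its result on $\vec e$ is exactly the subtree of
$\I{g(\vec u)}^\circ_\eta$ at the direction $(i,\vec e)$, and it is
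determined by that tree.

Now start from $\vec a^\circ$ and follow the splittings. When $x$ is
split by $c:(\vec y:\vec U)C(\vec v)$, validity and the equations
already solved give $x\theta\in J^\infty_C(\key(\vec w\eta))$, say with
rank $\mu$. Since $x\theta=c(\vec y\kappa\sigma)$, there is a witness
$\eta'$ for $J^{<\mu}$. By positivity it is a witness for $J^\infty$.
It is valid for $\G_c$, by induction on $j$: the tree
$\I{U_j}_{\eta'}$ is total by Lemma~\ref{lem-sound}, so
Lemma~\ref{lem-ind}(b) applies. Extend $\eta$ by $\eta'^\circ$. The
equality $\key(\vec v\eta')=\key(\vec w\eta)$ says that
$\vec w\approx\vec v$ is solved, and $x\approx c(\vec y)$ is solved too.
This proves (a).

If a child $y$ has a type as in (c), then
$\eta'(y)\in E^{J^{<\mu}}_{\eta'}(y\D)$ says that $(y\theta)\,\vec e$
has rank $<\mu$. Passing to $\eta'^\circ$ affects neither the validity
of $\vec b$ nor the key. Iterating from $x_i$ down to $y$ gives (c).

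For (b), $\eta$ and $\rho\eta$ agree on $\dom(\G)$. For another
variable $x$, with its equation $x\approx u$, induction on the
enumeration gives
\[
\eta(x)\sq u\eta\sq u(\rho\eta)=(u\rho)\eta=(\rho\eta)(x).
\]
The first inequality holds because $\eta=\eta^\circ$ solves
$x\approx u$. The trees of $x\D$ and $U$ are total under $\eta$. So
Lemma~\ref{lem-basic}(a,c) gives $\El_\eta(x\D\rho)=\El_\eta(x\D)$ and
$\El_\eta(U\rho)=\El_\eta(U)=\El_{\vec a}(U)$.\qed
\end{proof}

\begin{lemma}[Recovery]\label{lem-rec}
For this valuation, $p\xi\sq\pi_p(\vec a)$ for all recoverable $p$.
\end{lemma}

\begin{proof}
For a variable of $\G_f$, this is $\vec a^\circ\sq\vec a$. Let $p$ be
obtained from $z\approx v$. By induction,
$\I{v}_\eta^\circ=z\xi\sq\pi_z(\vec a)$. As $\pi$ is monotone, it is
enough to show $p\xi(\vec b)\sq\pi(\I{v}^\circ_\eta)(\vec b)$ for all
$\vec b$. Write $p\D=(\vec y:\vec U)\st$, naming the variables as at the
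end $p\,\vec y$ of the branch. If $\vec b$ does not fit
$\vec y:\vec U$, the left side is empty, since $\eta=\eta^\circ$. So we
may assume that $\vec b$ is valid.

Let $\Theta$ declare $\vec\alpha$ and the variables bound by the
branch. The environment $\D,\Theta$ and the terms of the branch are
typable for $\thf$. We show that $\eta,\nu$ is valid for $\D,\Theta$, by
induction on $\Theta$. For a variable outside $\vec y$, its type is
total by Lemma~\ref{lem-sound}, so its $\El$ contains
$(x_0,\top)$. For $y_k$, inverting the typing of $p\,\vec y$ gives
$y_k\Theta\ad U_k$. Both terms are in $\SN$, so Lemma~\ref{lem-conv}
gives $\El_{\eta,\nu}(y_k\Theta)=\El_{\eta,\nu}(U_k)\ni b_k$.

Thus $\nu\vec\alpha$ is valid and, by the definition of the labels,
each direction of $\vec d_\nu$ is live. With (\ref{eq-branch}),
\[
\pi(\I{v}^\circ_\eta)(\vec b)
=\bigl(\I{v}_\eta(\nu\vec\alpha)/\vec d_\nu\bigr)^\circ
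=(p\xi(\vec b))^\circ=p\xi(\vec b).
\]
\qed
\end{proof}

\begin{lemma}[Head reducts]\label{lem-head}
Assume that each $g\simeq f$ is computable at all valid tuples of
measure smaller than that of $(f,\vec a)$. Then
$r\sigma\in|\I{U}_{\vec a}|$. If $f$ is a predicate symbol, then also
$I_f(\vec a)\in\Tot_{\vec a}(U)$.
\end{lemma}

\begin{proof}
Take $\eta$ from Lemma~\ref{lem-match}. We show that
$\G,\G'\thl t:T$ implies $t\eta_1\in\El_{\eta_1}(T)$, for each valid
$\eta_1$ that agrees with $\eta$ on $\G$. The axioms hold by validity
and Lemma~\ref{lem-sound}. The rules are treated as in that lemma,
except for a call $g(\vec u)$ with $g\simeq f$.

For such a call, $\vec u\eta_1$ is valid by induction, and we must show
that its measure is smaller. Let $u_k=m\,\vec e$ be compared with $x_i$
through $y$. Its term is $(y\theta)(\vec e\theta_1)$, as
$m\kappa=y\kappa$. By induction, $\vec b=\vec e\eta_1$ is valid for
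$\vec\alpha:\vec A$ under $\rho\eta$. It is then valid under $\eta$,
since $\eta\sq\rho\eta$ and $\I{y\D}_\eta$ is total. The rank of
position $k$ is taken at the key of $\vec w(\rho\eta,\vec b)$. This
tuple is above $\vec w(\eta,\vec b)$, which fits $\G_D$, so the two have
the same key. Hence the rank equals that of position $i$ if $u_k$ is
level with $x_i$. It is smaller if $u_k$ is below $x_i$, by
Lemma~\ref{lem-match}(c). So the measure decreases.

We obtain $r_0\eta\in\El_\eta(U\rho)=\El_{\vec a}(U)$, and
$r_0\theta=r\sigma$. If $f$ is a predicate symbol, its rule is rigid.
So $\I{r_0}_\eta\sq I_f(\vec a)$ by Lemma~\ref{lem-rec} and
Definition~\ref{def-def}, and $\Tot_{\vec a}(U)$ is upward closed.\qed
\end{proof}

\begin{theorem}[Strong normalization]\label{thm-sn}
In an admissible CAC (Definition~\ref{def-adm}), every typable term is
strongly normalizing.
\end{theorem}

\begin{proof}
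By Lemma~\ref{lem-sound}, it suffices to show that all symbols are
computable. We proceed by induction on the precedence. Let $f$ have
output type $U$, and let $\vec a$ be valid with terms $\vec t$. Then
$\vec t\in\SN$, and $\I{U}_{\vec a}$ is total by
Lemma~\ref{lem-sound}. Put $R=|\I{U}_{\vec a}|$.

If $f$ is an inductive type, then $f(\vec t)\in\SN$ and $I_f(\vec a)$ is
total. If $f$ is first-order, then $f(\vec t)\in\SN$ by hypothesis, and
$R=\SN$ by Lemma~\ref{lem-ind}(c). The value is $\bullet$ or $\top$.

For a higher-order class, we use induction on the measure of
$(f,\vec a)$, then on the reduction of $\vec t$. All one-step reducts of
$f(\vec t)$ are in $R$: by the induction hypothesis for a step in
$\vec t$, and by Lemma~\ref{lem-head} for a step at the head. If $f$ is
not a constructor, $f(\vec t)$ is neutral and so belongs to $R$. If $f$
is a constructor of $C$, then $R=\varphi(J^\infty)_C(k)$ for some
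$k$. The proper reducts of $f(\vec t)$ have witnesses, and $\vec a$ is
a witness for $f(\vec t)$ itself by Lemma~\ref{lem-ind}(b). Again
$f(\vec t)\in R$.

For a predicate symbol, it remains to show
$I_f(\vec a)\in\Tot_{\vec a}(U)$. If $\vec t$ is reducible, the
induction hypothesis applies, since reduction changes neither side. Let
$\vec t$ be normal. If $\vec t\ad\vec l\sigma$ for some rule, then
$\vec t=\vec l\sigma^*$ because the symbols of $\vec l$ are constant,
and Lemma~\ref{lem-head} applies. Otherwise $I_f(\vec a)=\top$.\qed
\end{proof}

\begin{remark}\label{rem}
For an object-level rule, the schema is used only through
Lemmas~\ref{lem-sr} and \ref{lem-head}. The theorem therefore also
allows type-preserving object-level rules for which
Lemma~\ref{lem-head} is checked directly. This plays the part of
head-computability in \cite{tlca}. Take the non-strictly positive
constructor $\mi{mu}:\neg\neg\mi{trm}\A\mi{trm}$ considered there, with
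\[
\mi{rec}(A,y,\mi{mu}(g))\to
y\,g\,([x:\neg A]\,g\,([t:\mi{trm}]\,x\,\mi{rec}(A,y,t))).
\]
If $\mi{mu}(g)$ has rank $\mu$, then $g$ is in
$E^{J^{<\mu}}(\neg\neg\mi{trm})$. The inner abstraction is in
$E^{J^{<\mu}}(\neg\mi{trm})$, since $\mi{rec}$ is computable at ranks
$<\mu$. So the right-hand side is in the candidate of $A$.
\end{remark}

\section{The Calculus of Inductive Constructions}

\begin{definition}
An {\em inductive system} is a sequence of declarations of the two
forms below, each typable using the earlier ones.

A {\em strictly positive type} is a symbol
$C:(\vec q:\vec Q)(\vec z:\vec V)\st$ with constant constructors
$c_i:(\vec q:\vec Q)(\vec x:\vec T)C(\vec q,\vec v)$, typable from $C$
and the earlier declarations. The symbol $C$ does not occur in
$\vec v$. Each $T_j$ either does not contain $C$, or is {\em
recursive}, of the form $(\vec\alpha:\vec W)C(\vec q,\vec w)$ with no
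$C$ in $\vec W,\vec w$. The constructor $c_i$ is {\em rigid} if each
predicate variable among $\vec x$ is rigid in some $v_k$. The type is
rigid if all its constructors are.

A {\em recursor} for $C$ is given by an environment $\Xi$ and a {\em
motive} $M[\vec z,z]$ such that
$\vec q:\vec Q,\Xi,\vec z:\vec V,z:C(\vec q,\vec z)\vdash M:s$. It is
weak if $s=\st$ and strong if $s=\Box$. Its type and rules are
\[
\begin{array}{c}
\mi{rec}:(\vec q:\vec Q)(\Xi)(\vec y:\vec Y)(\vec z:\vec V)
(z:C(\vec q,\vec z))M,\\[1mm]
\mi{rec}(\vec q,\Xi,\vec y,\vec z,c_i(\vec q\,',\vec x))\to
y_i\,\vec x\,\vec t\,',
\end{array}
\]
with $Y_i=(\vec x:\vec T)(\vec x':\vec T')M[\vec v,c_i(\vec q,\vec x)]$.
Each recursive $T_j$ contributes
$T'_j=(\vec\alpha:\vec W)M[\vec w,x_j\vec\alpha]$ and
$t'_j=[\vec\alpha:\vec W]\mi{rec}(\vec q,\Xi,\vec y,\vec w,x_j\vec\alpha)$.

The system is {\em rigid} if only rigid types have strong recursors.
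\end{definition}

The usual weak recursor has $M=P\,\vec z\,z$, with $P$ declared in
$\Xi$. Small types are rigid, since they have no predicate variable
among $\vec x$. This includes the heterogeneous equality $\mi{JMeq}$,
whose strong recursor \cite{fi} excludes as unsafe. The big types
$\mi{fin}$ and $\mi{rep}$ are rigid too.

\begin{theorem}\label{thm-cic}
A rigid inductive system is admissible, hence strongly normalizing. It
has no closed term of type $\bot=(X:\st)X$.
\end{theorem}

\begin{proof}
Together with $\beta$, the rules form an orthogonal combinatory
reduction system, which is confluent \cite{klop}. Order the symbols as
they are declared, make constructors and recursors higher-order, and
let the status of a recursor be its last argument.

In a rule for $\mi{rec}$, split $z$. This gives $\vec q\,'\approx\vec q$,
$\vec z\approx\vec v\{\vec q\mapsto\vec q\,'\}$ and
$z\approx c_i(\vec q\,',\vec x)$. Let $\G$ declare
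$\vec q,\Xi,\vec y,\vec x$, and let $\rho$ send $\vec q\,',\vec z,z$,
enumerated in this order, to $\vec q,\vec v,c_i(\vec q,\vec x)$. The
right-hand side has type $M\rho$. Its only calls to $\mi{rec}$ are on
terms $x_j\vec\alpha$, which are below $z$. So the rule follows the
schema. Its predicate variables belong to $\G_{\mi{rec}}$ or to
$\vec x$. If $C$ is rigid, the latter are recoverable through the
equations for $\vec z$.

By induction on terms, a normal object typable in the environment
$X:\st$ is an abstraction or is headed by a constructor. Indeed, there
is no object variable, and an application or a recursor would be a
redex, by the induction hypothesis and typing. Neither form has type
$X$. But a closed proof of $\bot$, applied to $X$ and normalized, would
be such an object.\qed
\end{proof}

\section{Non-rigid types}

We now show that rigidity cannot be dispensed with, for a class of
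indices that includes both examples of the introduction.

\begin{definition}[Plain constructors]
A constructor $c:(\vec q:\vec Q)(\vec x:\vec T)C(\vec q,\vec v)$ is
{\em plain} if each $v_k$ is generated by $G$ in
\[
G::=o\mid p\mid[\vec y:\vec A]B\qquad\quad
B::=\st\mid(y:B)B\mid D(\vec G)\mid Y\vec o\mid p\,\vec y.
\]
Here $o$ is any object, $D$ an inductive type, $Y$ a bound predicate
variable, and $p$ a variable of flat kind among $\vec q,\vec x$. Every
$B$ is a type or a kind. In $p\,\vec y$, the $\vec y$ are distinct bound
object variables.
\end{definition}

Every leaf $p$ or $p\,\vec y$ yields a branch. So a plain constructor is
rigid iff each predicate variable among $\vec x$ has an exposed
occurrence in $\vec v$.

\begin{theorem}\label{thm-sharp}
Let $\Sigma$ be a rigid inductive system, $c$ a constructor of a type
$C$ of $\Sigma$, and $\mi{rec}_C$ the strong recursor of $C$ with
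motive $\st$ and empty $\Xi$.
\begin{enumerate}
\item If $c$ is plain and not rigid, then $\Sigma$ has a rigid
extension, by one small type and its strong recursor, that is no longer
strongly normalizing once $\mi{rec}_C$ is added.
\item If all predicate variables of $\G_C$ have flat kinds and $c$ has a
predicate argument whose kind is not flat, then $\Sigma$ has an
admissible extension that is no longer strongly normalizing once
$\mi{rec}_C$ is added.
\end{enumerate}
In particular, if all constructors of $C$ are plain, then its strong
recursors preserve strong normalization of every rigid inductive system
containing $C$ if and only if $C$ is rigid.
\end{theorem}

\begin{proof}
We work under an assumption $\omega:\bot$. Each type $T$ then has the
{\em default} inhabitant $\omega\,T$, and each kind
$(\vec y:\vec U)\st$ has the default $[\vec y:\vec U]\bot$. To apply
$\mi{rec}_C$, we give only the branch for $c$, the others being
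defaults.

(1) Let $p:(\vec y:\vec U)\st$ be among $\vec x$, with no exposed
occurrence in $\vec v$. Put $\G_0=\omega:\bot,A:\st$. Define $\delta$ on
$\vec q,\vec x$ from left to right, sending $p$ to
$[\vec y:\vec U\delta]A$ and the other variables to defaults. The type
of $c(\vec q\delta,\vec x\delta)$ reduces to some $C(\vec w)$ that is
generated by the grammar without the leaves $p$ and $p\,\vec y$. Let
$\mi{get}(\vec w,r)$ be $\mi{rec}_C$ with the branch that returns $p$
applied to defaults. On $r=c(\vec q\delta,\vec x\delta)$, it reduces to
$A$.

We first remove $A$ from the indices. We build an environment $\Theta$
of object variables, valid in $\Sigma$, a type $C(\vec w')$ in $\Theta$,
and $\tau:\Theta\leadsto\G_0$ such that $\vec w'\tau\ad\vec w$. Traverse
$C(\vec w)$ from left to right, extending $\Theta$ and $\tau$ on the
way. Under binders $\Phi$, we keep an environment $\Phi'$ with the same
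variables, such that $\Theta,\Phi'$ is valid and $\Phi'\tau\ad\Phi$. The
sort $\st$ is kept. In a product, treat the domain, add the result to
$\Phi'$, and treat the body. In $D(\vec G)$ or $Y\vec o$, treat the
arguments in order. The next one has an expected type or kind $T'$,
computed from $\tau_D$ or $\Phi'$ and the arguments already
treated. This $T'$ is typable in $\Theta,\Phi'$, and $T'\tau$ is
convertible to the type of the original argument.
\begin{itemize}
\item If the argument is an object $o$, add $h:(\Phi')T'$ to
$\Theta$. This is an object variable, by impredicativity. Put
$h\tau=[\Phi'\tau]o$, and replace $o$ by $h$ applied to the variables of
$\Phi'$.
\item If it is $[\vec y:\vec A]B$, then $T'=(\vec y:\vec A')\st$. Treat
$B$ under $\Phi',\vec y:\vec A'$, obtaining $B'$, and replace the
argument by $[\vec y:\vec A']B'$.
\end{itemize}
Each step preserves the stated invariants.

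Now declare $\mi{Un}:\st$ with the single constructor
$\mi{mk}:(\Theta)(r:C(\vec w'))\mi{Un}$. This type is small. Its strong
recursor defines $\mi{el}:\mi{Un}\A\st$ by the branch
$[\Theta][r:C(\vec w')]\mi{get}(\vec w',r)$. Put
$\mi{code}=[A:\st]\mi{mk}(\vec h\tau,c(\vec q\delta,\vec x\delta))$,
where $\vec h$ lists the variables of $\Theta$. Then
$\mi{el}\,(\mi{code}\,A)\to^*A$.

As in \cite{coquand86}, such a retraction lets us interpret the system
$\lambda\st$, in which $\st:\st$. Turn all variables into object
variables, and put
\[
\begin{array}{r@{\;}c@{\;}l@{\qquad}r@{\;}c@{\;}l}
\langle\st\rangle&=&\mi{code}\,\mi{Un}, &
\langle(x:A)B\rangle&=&
\mi{code}\,((x:\mi{el}\langle A\rangle)\mi{el}\langle B\rangle),\\
\langle t\,u\rangle&=&\langle t\rangle\langle u\rangle, &
\langle[x:A]b\rangle&=&[x:\mi{el}\langle A\rangle]\langle b\rangle,
\qquad\langle x\rangle=x.
\end{array}
\]
This translation commutes with substitution and preserves
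$\beta$-steps. By induction on derivations, $t:T$ in $\lambda\st$
implies $\langle t\rangle:\mi{el}\langle T\rangle$. Since $\lambda\st$
has a typable term without normal form \cite[Section~5.5]{barendregt},
we get an infinite reduction.

(2) We adapt Hur's diagonal argument on injective type constructors
\cite{hur}. Let $p:(\vec y:\vec U)\st$ be among $\vec x$, with $U_k$ a
kind. Let $Z$ be the environment $\G_C,r:C(\vec q,\vec z)$, and $\zeta$
its list of variables. For $F:\st\A\st$, let $\delta$ send $p$ to
$[\vec y:\vec U\delta]F\,(y_k\vec d)$, with $\vec d$ defaults, and the
other variables to defaults. Put
$\mi{enc}(F)=(\vec q\delta,\vec v\delta,c(\vec q\delta,\vec x\delta))$.
Let $\mi{dec}(\zeta,X)$ be $\mi{rec}_C$ with the branch that applies $p$
to the constant predicate $X$ at position $k$, and to defaults
elsewhere. Then $\mi{dec}(\mi{enc}(F),X)\to^*F\,X$.

Add an inductive type $D:(Z)\st$ without constructors, an inductive type
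$\mi{Eq}:\st\A\st\A\st$ with $\mi{refl}:(A:\st)\mi{Eq}(A,A)$, and
\[
\begin{array}{c}
\mi{inj}:(Z)(P:(Z)\st)(h:P\zeta)(Z')
(e:\mi{Eq}(D(\zeta),D(\zeta')))P\zeta',\\[1mm]
\mi{inj}(\zeta,P,h,\zeta',\mi{refl}(A))\to h,
\end{array}
\]
where $Z'$ is a copy of $Z$. Splitting $e$ gives
$D(\zeta)\approx A\approx D(\zeta')$, hence $\zeta'\approx\zeta$ by
flatness. So the rule follows the schema, with $\G=Z,P,h$. The system
remains orthogonal, and is admissible. Now put
\[
\begin{array}{l}
R=[X:\st](Z)\,\mi{Eq}(X,D(\zeta))\A\mi{dec}(\zeta,X)\A\bot,\qquad
\zeta_0=\mi{enc}(R),\qquad X_0=D(\zeta_0),\\[1mm]
a=[x:R\,X_0]\,x\,\zeta_0\,\mi{refl}(X_0)\,x,\qquad
P_0=[Z]\,\mi{dec}(\zeta,X_0)\A\bot,\\[1mm]
b=[Z][e:\mi{Eq}(X_0,D(\zeta))]\,\mi{inj}(\zeta_0,P_0,a,\zeta,e).
\end{array}
\]
Since $\mi{dec}(\zeta_0,X_0)\to^*R\,X_0$, we have $a:R\,X_0\A\bot$,
$a:P_0\zeta_0$ and $b:R\,X_0$. Finally,
\[
a\,b\to b\,\zeta_0\,\mi{refl}(X_0)\,b\to^+
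\mi{inj}(\zeta_0,P_0,a,\zeta_0,\mi{refl}(X_0))\,b\to a\,b .
\]

The last assertion of the theorem follows from (1) and
Theorem~\ref{thm-cic}.\qed
\end{proof}

By (1), the strong recursor must be refused to a type
$\mi{expr}:\st\A\st$ of typed expressions that has the constructor
$(A,B:\st)\,\mi{expr}(A\A B)\A\mi{expr}(A)\A\mi{expr}(B)$. By (2), it
must be refused to $\mi{rep}$ if we add a constructor of type
$(F:\st\A\st)\,\mi{rep}((X:\st)F\,X)$. This is why a branch may not pass
the predicate variables it binds to $p$.

\section{Conclusion}

Interpreting types by trees of candidates allowed us to replace
smallness and safeness by rigidity in the strong normalization theorem
for confluent CACs, within the schema of Section~3. A strictly positive
big type can thus be given strong recursors when its indices determine
its predicate arguments rigidly. For plain constructors, this is the
exact boundary among inductive systems. We have not treated nested
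types, and a complete criterion for constructors that are not plain
remains to be found.

\end{document}
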